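# Conditional Moment Inequalities without Smoothness: The KS Statistic at Almost Every Boundary Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong (2015) showed that the Kolmogorov-Smirnov statistic for a conditional moment inequality converges at rate $n^{(d+2)/(d+4)}$ when the conditional mean has a smooth quadratic tangency. The resulting tests gain power at the price of smoothness conditions. This paper asks at how many boundary points of the identified set that price has to be paid. In interval regression, the answer is a set of measure zero. For an arbitrary bounded measurable conditional mean, the statistic converges at least this fast at almost every boundary point. When it does not converge faster, Armstrong's limit law bounds it, with the curvature of the identified set replacing the inverse second derivative. A finite sample inequality, sharp up to a constant, controls the measure of the boundary points that are rejected. I then construct a test that is asymptotically valid at almost every boundary point with no smoothness, and that keeps the exactness and local power of Armstrong's test at a single quadratic tangency. The exceptional null set cannot be removed, even for twice continuously differentiable conditional means.

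## 1 Introduction

Many partially identified models restrict a parameter by requiring a conditional mean, given $X_i\in\mathbb R^d$, to be nonnegative. The Kolmogorov-Smirnov (KS) test computes the sample moment on every box in $\mathbb R^d$ and rejects when the smallest one is too negative. Armstrong (2015) derived the limit law of this statistic when the conditional mean touches zero at finitely many points, each with a positive definite second derivative. Critical values from that law detect alternatives at distance $n^{-2/(d+4)}$ from the identified set, while conservative root-$n$ critical values need distance $n^{-1/(d+2)}$. Armstrong presents this gain as one side of a tradeoff, since his tests require smoothness of the conditional mean and a pre-test for its shape.

His conditions concern one parameter value at a time. A confidence region, however, tests every boundary point of the identified set against the same distribution. One can therefore ask how many of those points can behave badly at once. Armstrong argues informally that quadratic tangency is the usual case when the conditional mean is smooth. I show that, in his leading example of interval regression, no smoothness is needed to make it the worst case at almost every boundary point.

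There are four main results.

1. For any bounded measurable conditional mean, at almost every boundary point, the statistic scaled by $n^{(d+2)/(d+4)}$ either tends to zero or is asymptotically dominated by Armstrong's law. If the conditional mean has weak second derivatives, domination becomes convergence.
2. The expected measure of the boundary points at which the scaled statistic exceeds $z$ is at most $Cz^{-(d+4)}$ in finite samples. The constant does not depend on the conditional mean.
3. A critical value based on the curvature of the identified set is asymptotically valid at almost every boundary point, with no smoothness. With Hölder continuous second derivatives and interior contact points, it is valid at every boundary point. At a single quadratic tangency it has the limit of Armstrong's exact critical value, subject to an arbitrarily small floor.
4. No consistent critical value is valid at every boundary point for all $C^2$ conditional means. Without smoothness, subsampling at Armstrong's rate can fail on a set of positive measure.

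Section 2 explains the ideas. Sections 3 and 4 give the asymptotic and finite sample bounds. Sections 5 and 6 treat inference and local power. Section 7 gives the negative results and Section 8 covers other models. Sections 9 and 10 discuss and conclude. The appendix contains the proofs.

### 1.1 Related Literature

The closest work is Armstrong (2015), from which I take the statistic, the limit law and the strategy of localizing around a contact point. His limit theorems assume a specified local shape for the conditional mean, and his second derivative pre-test assumes Lipschitz third derivatives. Andrews and Shi (2013) give root-$n$ critical values that need no smoothness but are conservative at a tangency. Chernozhukov, Lee and Rosen (2013), Armstrong (2014), Armstrong and Chan (2016) and Chetverikov (2018) use kernel or variance weighted statistics. Their power guarantees against the alternatives considered here carry an extra power of $\log n$. I do not know of earlier results on the KS statistic at almost every boundary point.

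Several ideas come from elsewhere. That second order conditions hold for almost every linear perturbation is a theme in optimization (Spingarn and Rockafellar, 1979). Cho and Russell (2024) use genericity of linear programs for inference. Liu, Molinari and Velez (2026) verify a margin condition at almost every point of a path in a different identification problem. Coverage on average over a family of parameters goes back to Wahba (1983); see also Armstrong, Kolesár and Plagborg-Møller (2022).

Among the tools, Lemma 1 adapts the localization arguments of classification theory (Tsybakov, 2004; Massart and Nédélec, 2006). Lemma 4(a) is dual to a known lower bound on the entropic transport cost, which follows from equation (4) in Chizat et al. (2020); see also Carlier, Pegon and Tamanini (2023). I prove it by complex interpolation in the manner of Stein (1956), which also handles fractal measures through an estimate of the kind in Strichartz (1990). Lemma 6 is the usual argument that porous sets are small.

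### 1.2 Notation and Definitions

$E_n$ denotes the sample mean. A box is a product of open intervals and may be empty. I write $I_B=I(X\in B)$ and $P(B)=EI_B$. Set
$$h_n=n^{-1/(d+4)},\qquad \tau_n=n^{(d+2)/(d+4)}=h_n^{-(d+2)}=nh_n^2 .$$
The letters $c$ and $C$ denote positive constants that may change from line to line. "Almost every" refers to Lebesgue measure. A test is asymptotically exact at a null parameter value if, under a fixed distribution, its rejection probability tends to the nominal level $\alpha\in(0,1)$. Results of Armstrong (2015) are numbered as in the 2011 arXiv version.

## 2 Overview of Results

Let $W_i$ be the upper endpoint of an interval containing the outcome, and let $\mu(x)=E(W_i|X_i=x)$. For $\theta=(a,b)\in\mathbb R\times\mathbb R^d$, put $Y_i(\theta)=W_i-a-b'X_i$. The null hypothesis is $E(Y_i(\theta)|X_i)\ge0$ almost surely, and the KS statistic is
$$T_n(\theta)=\sup_B\,\{-E_nY(\theta)I_B\}\ \ge 0 .$$
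The inequality for the lower endpoint is added in Section 8.

The identified set is $\Theta_0=\{(a,b):a\le\varphi(b)\}$, where
$$\varphi(b)=\operatorname{ess\,inf}\,\{\mu(X)-b'X\}.$$
Its boundary points are $\theta_b=(\varphi(b),b)$, and the conditional moment at $\theta_b$ is $m_b(x)=\mu(x)-\varphi(b)-b'x$. However rough $\mu$ is, $\varphi$ is concave, and it is Lipschitz when $X$ is bounded. Null sets of slopes therefore correspond to boundary sets of surface measure zero.

The KS statistic is large when $m_b$ is close to zero on a wide set. In that case, tilting the regression line forces its intercept down quickly, so $\varphi$ bends sharply at $b$. Formally, $m_{b+v}(X)\ge0$ for every $v$ gives
$$m_b(x)\ \ge\ D_b(x):=\sup_v\,\{\varphi(b+v)-\varphi(b)+v'x\}. \tag{1}$$
A concave function cannot bend sharply at many points. Where $\varphi$ has a second order expansion, (1) bounds $m_b$ below by a quadratic. The inequality supplies this bound even if $\mu$ is nowhere continuous.

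Roughness can only raise $m_b$ above $D_b$, which makes the statistic smaller. This helps for upper bounds but makes estimation delicate. A rough conditional mean can look slack at one scale and binding at a finer one, and it is this that defeats subsampling. The critical value proposed below examines many scales and keeps the largest curvature it finds.

## 3 Asymptotic Distribution at Almost Every Boundary Point

**Assumption 1.** *The pairs $(X_i,W_i)$ are iid, $W_i$ is bounded, and $X_i$ has a bounded density $f$ with bounded support.*

Let $\sigma^2(x)=\operatorname{var}(W_i|X_i=x)$. Alexandrov's theorem states that a finite concave function has a second order expansion at almost every point (Evans and Gariepy, 1992, Section 6.4). Thus, for almost every $b$, there are a vector $x_b$ and a positive semidefinite matrix $H_b$ with
$$\varphi(b+v)=\varphi(b)-x_b'v-\tfrac12v'H_bv+o(|v|^2). \tag{2}$$
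The point $x_b$ plays the role of the contact point, and $H_b$ measures the curvature of the identified set. When $H_b$ is nonsingular, put $g_b(x)=\frac12(x-x_b)'H_b^{-1}(x-x_b)$.

Call $b$ *active* if the following hold:

- (2) holds with $H_b$ nonsingular;
- $x_b$ is a Lebesgue point of $f$ and of $f\sigma^2$, and $f(x_b)>0$;
- $E\,m_b(X)I(|X-x_b|\le r)=o(r^d)$ as $r\to0$.

Call an active $b$ *regular* if, in addition,
$$E\,|m_b(X)-g_b(X)|\,I(|X-x_b|\le r)=o(r^{d+2}). \tag{3}$$

Suppose that Armstrong's Assumption 1 holds at $\theta_b$ with a single contact point, positive density there, and second derivative matrix $V$. Minimizing $m_b(x)-v'x$ near that point gives (2) with $H_b=V^{-1}$. So every such $b$ is regular.

Let $\mathbb W$ be Gaussian white noise on $\mathbb R^d$, in a version that is continuous in the corners of the box. For $\omega\ge0$, positive definite $G$ and real $t$, define
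$$Z(\omega,G,t)=\sup_B\Big\{\sqrt\omega\,\mathbb W(B)-\int_B\big(\tfrac12x'Gx-t\big)\,dx\Big\},$$
where $B$ ranges over bounded boxes. Write $Z(\omega,G)=Z(\omega,G,0)$. Up to sign, this is Armstrong's limit. It is finite, and for $\omega>0$ it has no atoms (Armstrong, 2015, Theorems 1 and 2). It decreases in $G$ in the semidefinite order, and rescaling $x$ gives
$$Z(\omega,\lambda G)\stackrel d=\omega^{(d+2)/(d+4)}\lambda^{-d/(d+4)}Z(1,G). \tag{4}$$
These two facts imply that its $1-\alpha$ quantile $q(\omega,G)$ is continuous in $(\omega,G)$. For active $b$, set
$$\omega_b=f(x_b)\sigma^2(x_b),\qquad G_b=f(x_b)H_b^{-1},\qquad Z_b=Z(\omega_b,G_b),\qquad q_b=q(\omega_b,G_b).$$

The next assumption is used only where it is named.

**Assumption 2.** *For every $x$ outside a set of $X$-probability zero, there is a polynomial $p_x$ of degree at most two with $E|\mu(X)-p_x(X)|I(|X-x|\le r)=o(r^{d+2})$.*

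This holds if $\mu$ has locally integrable weak second derivatives (Calderón and Zygmund, 1961). By Alexandrov's theorem, it also holds if $\mu$ is a difference of convex functions, so kinks are allowed.

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(i) For almost every $b$, either $\tau_nT_n(\theta_b)\stackrel p\to0$ or $b$ is active. Under Assumption 2, "active" can be replaced by "regular."*

*(ii) If $b$ is active, then $\limsup_nP(\tau_nT_n(\theta_b)\ge z)\le P(Z_b\ge z)$ for every $z$.*

*(iii) If $b$ is regular, then $\tau_nT_n(\theta_b)\stackrel d\to Z_b$.*

In particular, $\tau_nT_n(\theta_b)=O_p(1)$ at almost every boundary point. Slower rates can come from flat tangencies, contact along curves, or contact with positive probability. Together these affect only a null set of the boundary. Without Assumption 2, a limit in distribution need not exist, as the example in Section 7 shows.

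## 4 Finite Sample Bounds

Theorem 1 holds the distribution fixed. The next result holds in finite samples, uniformly over conditional means.

**Theorem 2.** *Suppose that Assumption 1 holds and $|W_i-\mu(X_i)|\le\bar\sigma$ almost surely. There is a constant $C_d$, depending only on $d$, such that for all $n$ and all $z\ge\bar\sigma n^{-2/(d+4)}$,*
$$\int_{\mathbb R^d}P\big(\tau_nT_n(\theta_b)>z\big)\,db\ \le\ C_d\,\frac{\bar\sigma^{2d+4}\int f^2}{z^{d+4}} .$$

A large constant critical value for $\tau_nT_n$ therefore misses only a small measure of the boundary on average. No logarithmic factor is needed.

The bound is sharp up to $C_d$. Let $X_i$ be uniform on $(0,1)^d$, and let $W_i$ equal $\lambda|X_i|^2/2$ plus an independent random sign, with $\lambda^d=z^{-(d+4)}$. Every $b\in(0,\lambda)^d$ is regular. By Theorem 1, (4) and Fatou's lemma, the lower limit of the integral is at least $z^{-(d+4)}P(Z(1,I)>1)$.

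The same method bounds the size of the set on which each slower rate occurs.

**Corollary 1.** *Under Assumption 1, for $0<s<d$, the set of $b$ at which $n^{(s+2)/(s+4)}T_n(\theta_b)$ does not converge in probability to zero has Hausdorff dimension at most $s$.*

The exponent is Armstrong's, with $d$ replaced by the dimension allowed for the exceptional set.

## 5 Inference

Theorem 1 suggests estimating the curvature of the identified set instead of the second derivative of $\mu$. Start from the boundary of a pilot region,
$$\hat\varphi(b)=\max\{a:\tau_nT_n(a,b)\le1\}=\min_{B:\,E_nI_B>0}\frac{E_n(W-b'X)I_B+\tau_n^{-1}}{E_nI_B}.$$
This function is concave and Lipschitz. To test $\theta=(a,b)$, let $\hat x$ be the mean of the $X_i$ in a minimizing box. Let $K$ be the cube with center $\hat x$ and side $h_n^{1/2}$, and set
$$\hat f=E_nI_K/|K|,\qquad \hat\omega=E_nY(\theta)^2I_K/|K| .$$

Next, let $k=k_n=\lceil\log_2(1/h_n)\rceil$ and $\mathcal R_k=\{2^{-j}:j\in\mathbb N,\ k/4\le j\le k/2\}$. Let $v_{ij}$ be the average of the $i$th and $j$th coordinate vectors, and define
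$$\hat Q_{ij}=\max_{r\in\mathcal R_k}\frac{2\hat\varphi(b)-\hat\varphi(b+rv_{ij})-\hat\varphi(b-rv_{ij})}{r^2},\qquad \hat H_{ij}=2\hat Q_{ij}-\frac{\hat Q_{ii}+\hat Q_{jj}}2 .$$
Fix a floor $\eta>0$, which may be arbitrarily small. The test rejects when $\tau_nT_n(\theta)>\hat c_n(\theta)$, where
$$\hat c_n(\theta)=\begin{cases}\eta\vee q(\hat\omega,\hat f\hat H^{-1})&\text{if }\max_i\hat Q_{ii}\le\log n,\\[2pt] \tau_nn^{-1/2}\log n&\text{otherwise.}\end{cases}$$
In the first line, $q$ is read as zero if $\hat f=0$ or $\hat H$ is not positive definite. The second line switches to a conservative critical value where the boundary appears to have a corner. Let $\pi_n(\theta)$ be the rejection probability.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) For almost every $b$, $\limsup_n\pi_n(\theta_b)\le\alpha$. Moreover, $\pi_n(\theta)\to0$ in the interior of $\Theta_0$, and $\pi_n(\theta)\to1$ outside $\Theta_0$.*

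*(ii) For every regular $b$, $\hat c_n(\theta_b)\stackrel p\to\eta\vee q_b$. If $q_b\ge\eta$, the test is asymptotically exact at $\theta_b$.*

*(iii) Suppose that, on an open set $U$, $f$ is positive and continuous, $\sigma^2$ is continuous, and $\mu$ has Hölder continuous second derivatives. Then $\limsup_n\pi_n(\theta_b)\le\alpha$ for every $b$ such that $m_b$ is essentially bounded away from zero outside a compact subset of $U$.*

Part (i) does not rest on consistency of $\hat H$, which can fail. The proof shows that, at almost every active $b$, the sample sizes split into two groups. Along one, $\hat H$ is consistent. Along the other, $\tau_nT_n$ tends to zero and the floor prevents rejection.

By Fatou's lemma, the confidence region obtained by inverting this test has asymptotic average coverage at least $1-\alpha$ over the boundary, for every probability density on the slopes.

## 6 Local Alternatives

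The added robustness costs no local power at regular points.

**Theorem 4.** *Suppose that Assumption 1 holds and $b$ is regular. Let $\theta_n=\theta_b+n^{-2/(d+4)}(t_1,t_2)$ with $t_1\in\mathbb R$ and $t_2\in\mathbb R^d$. Then*
$$\tau_nT_n(\theta_n)\stackrel d\to Z\big(\omega_b,G_b,f(x_b)(t_1+t_2'x_b)\big),\qquad \hat c_n(\theta_n)\stackrel p\to\eta\vee q_b .$$

When $q_b\ge\eta$, these are the limits for the test that knows $q_b$, as in Section 7 of Armstrong (2015). The limiting power tends to one as $t_1+t_2'x_b\to\infty$.

## 7 Limits of the Results

The first part of the next theorem shows that an exceptional set is unavoidable. The second shows why Section 5 does not use subsampling.

**Theorem 5.** *(i) Let $X_i$ be uniform on $[-1,1]^d$ and $W_i\in\{-1,1\}$. Let $\hat c_n$ be any critical values for testing $\theta=0$. Suppose that they converge in probability to a finite constant whenever $\mu$ is $C^\infty$, zero at the origin, positive elsewhere, and has a positive definite second derivative at the origin. Then there is a $C^2$ function $\mu\ge0$ with $\mu(0)=0$ under which*
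$$\limsup_nP(\tau_nT_n(0)>\hat c_n)=1 .$$

*(ii) Let $d=1$, $\chi\in(0,1)$ and $\varepsilon\in(0,1)$. Consider the test whose critical value is the $1-\alpha$ quantile of $\tau_{n'}T_{n'}$ over subsamples of size $n'=\lceil n^\chi\rceil$. There is a distribution satisfying Assumption 1 under which its rejection probability at $\theta_b$ has upper limit one for all $b\in(0,1/2)$ outside a set of measure at most $\varepsilon$.*

Part (i) applies to every consistent estimator of the limiting quantile. It also shows that Hölder continuity of the second derivatives in Theorem 3(iii) cannot be weakened to continuity.

## 8 Other Models

With both interval endpoints, the identified set is $\{\varphi^L(b)\le a\le\varphi(b)\}$ for a convex function $\varphi^L$. Suppose that it has nonempty interior. The slopes with $\varphi^L(b)=\varphi(b)$ then lie on the boundary of a convex set, so they form a null set. At every other boundary point one inequality is slack, and its scaled statistic tends to zero by Lemma 1. Theorems 1 and 3 therefore carry over to these points, with the test rejecting when either one-sided test does.

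The rate does not require linearity in the parameter. Let $T_n$ now be the KS statistic of a bounded scalar moment function with conditional mean $\bar m(\theta,x)$. Here $\theta=(a,b)$, with $b$ in an open ball of $\mathbb R^\ell$.

**Theorem 6.** *Suppose that the data are iid and that there is a bounded measurable function $A(x,b)$ with the following properties.*

- *$\bar m(\theta,x)\ge0$ if and only if $a\le A(x,b)$, and in that case $\bar m(\theta,x)\ge c\min\{A(x,b)-a,1\}$.*
- *$A$ is twice continuously differentiable in $b$, with uniformly bounded first and second derivatives.*
- *For each $b$, $\nabla_bA(X,b)$ has a bounded density on $\mathbb R^\ell$.*

*Let $\theta_b=(\operatorname{ess\,inf}A(X,b),\,b)$. Then $n^{(\ell+2)/(\ell+4)}T_n(\theta_b)=O_p(1)$ for almost every $b$.*

No continuity in $x$ is assumed. In interval median regression, $A(x,b)$ is the conditional median of the endpoint minus $b'x$. The first property then holds if the conditional density of the endpoint is bounded below near that median, uniformly in $x$.

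## 9 Discussion

These results locate the tradeoff that Armstrong describes. Smoothness is needed to guarantee coverage of a particular boundary point. It is not needed for almost all of them, because the nuisance parameter in the limit law is the curvature of a convex set.

The null set can matter. It contains the edges and vertices of the identified set, and the endpoint of a projection is often attained at such a point. For that purpose one should rely on Theorem 3(iii) or on a test that is valid everywhere. In particular, I do not claim uniform size control.

The proposed test also gives up exactness in two cases. It is conservative when $q_b<\eta$. It is also conservative when one inequality has several contact points, where Armstrong's test is exact; such slopes form a null set. I have not studied its finite sample performance, and I do not know whether Corollary 1 is sharp.

## 10 Conclusion

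In interval regression, the rate and limit law derived under quadratic tangency bound the KS statistic at almost every boundary point, whatever the conditional mean. The bound can be estimated well enough to give valid tests at almost every such point without losing local power in the smooth case. Smoothness conditions are needed only on a null set of the boundary, and there they cannot be dropped.

## Appendix

Throughout, $\xi_i=W_i-\mu(X_i)$ and $F_b(\varepsilon)=P(m_b(X)\le\varepsilon)$.

### A Tail Bound

**Lemma 1.** *Let $(X_i,Y_i)$ be iid with $Y_i=m(X_i)+\xi_i$, $E(\xi_i|X_i)=0$ and $|\xi_i|\le1$. Let $A$ be a Borel set on which $m\ge0$ almost surely. Put $F(\varepsilon)=P(X\in A,\ m(X)\le\varepsilon)$ and $T=\sup_B\{-E_nYI_{B\cap A}\}$. For $u\ge1$,*
$$P(nT>u)\le C\sum_{j\ge0}e^{-c2^{j/2}}\left(\frac{nF(2^j/u)}{u^2}\right)^2, \tag{5}$$
*where $c$ and $C$ depend only on $d$. In particular, $F(\varepsilon)=O(\varepsilon^{s/2})$ implies $n^{(s+2)/(s+4)}T=O_p(1)$, and $F(\varepsilon)=o(\varepsilon^{s/2})$ implies $n^{(s+2)/(s+4)}T=o_p(1)$.*

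*Proof.* Condition on the $X_i$ and fix $N\ge1$ of the observations. The subsets $S$ cut out of them by boxes have VC dimension at most $2d$. In the metric $|S\triangle S'|^{1/2}$, their covering number at radius $t<\sqrt N$ is at most $(2\sqrt N/t)^C$ (Vershynin, 2018, Theorem 8.3.18). The sums $\sum_S\xi_i$ have sub-Gaussian increments in this metric. For $1\le\kappa\le N$, Dudley's tail bound (ibid., Theorem 8.1.6) therefore gives, with probability at least $1-2e^{-t^2}$,
$$\max_{|S|\le\kappa}\Big|\sum_S\xi_i\Big|\le C\sqrt\kappa\,\big(\sqrt{\log(eN/\kappa)}+t\big).$$
Hence, for all $\kappa,z>0$,
$$P\Big(\max_{|S|\le\kappa}\Big|\sum_S\xi_i\Big|>z\Big)\le C(1+N/\kappa)\,e^{-cz^2/\kappa}. \tag{6}$$

For $\epsilon\ge0$ and $w>0$, let $M=\max_S\sum_S(-\xi_i-\epsilon)$. I claim that
$$P(M>w)\le C(N/w^2)^2e^{-c\epsilon w}. \tag{7}$$
Suppose first that $\epsilon w\ge1$. If $M>w$, then for some integer $l\ge0$ a set with $|S|\le2^lw/\epsilon$ has $|\sum_S\xi_i|>2^{l-1}w$. Summing (6) over $l$, and using $N\epsilon/w=(N/w^2)\epsilon w$, gives
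$$P(M>w)\le C(1+N/w^2)e^{-c\epsilon w}.$$
This bound is trivial when $\epsilon w<1$. It implies (7) if $N\ge w^2$. If $N<w^2$, take its geometric mean with the bound $Ce^{-cw^2/N}$, which is (6) with $\kappa=N$.

Now let $u\ge32$ and split the observations in $A$ into shells. Shell $0$ has $m(X_i)\le1/u$, and $\epsilon_0=0$. Shell $j\ge1$ has $\epsilon_j<m(X_i)\le2\epsilon_j$, where $\epsilon_j=2^{j-1}/u$. Let $N_j$ be the size of shell $j$, and let $M_j$ be $M$ for that shell with $\epsilon=\epsilon_j$. Then $nT\le\sum_jM_j$. The numbers $w_j=2^{-j/2}u/4$ sum to less than $u$, so $nT>u$ implies $M_j>w_j$ for some $j$.

If $\epsilon_j\ge1$, then $M_j=0$. Otherwise $w_j\ge\sqrt{u/32}\ge1$, so $M_j>w_j$ requires $N_j\ge2$. We may thus replace $N_j^2$ in (7) by $2N_j(N_j-1)$, whose expectation is at most $2n^2F(2^j/u)^2$. Since $\epsilon_jw_j=2^{j/2}/8$ for $j\ge1$, summing over $j$ and absorbing the factor $4^j$ gives (5).

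For $1\le u<32$, the event $nT>u$ requires two observations in $A$ with $m(X_i)\le1$. Its probability is at most $n^2F(1)^2$, which is bounded by a constant times the term $j=5$.

For the last statement, take $u=zn^{2/(s+4)}$ in (5). Then let $z\to\infty$ in the first case, and use dominated convergence in the second. ∎

The lemma applies to any bounded $\xi_i$ after rescaling.

### Asymptotic Distribution at Almost Every Boundary Point

Let $\Gamma(x)=\sup_p\{\varphi(p)+p'x\}$. The supremum can be taken over rational $p$, so $\Gamma(X)\le\mu(X)$ almost surely. Also $D_b(x)=\Gamma(x)-\varphi(b)-b'x\ge0$, so
$$m_b=D_b+(\mu-\Gamma),$$
and both terms are almost surely nonnegative.

**Lemma 2.** *Suppose that (2) holds at $b$.*

*(a) $D_b(x)\ge c|x-x_b|^2$ for all $x$.*

*(b) For each $\delta>0$, $D_b(x)\ge\frac12(x-x_b)'(H_b+\delta I)^{-1}(x-x_b)$ for $x$ near $x_b$.*

*(c) If $H_b$ is nonsingular, $D_b(x)=g_b(x)+o(|x-x_b|^2)$.*

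*Proof.* By (2) and the Lipschitz property, $\varphi(b+v)\ge\varphi(b)-x_b'v-C|v|^2$ for all $v$. Taking $v=(x-x_b)/(2C)$ in (1) gives (a). Taking $v=(H_b+\delta I)^{-1}(x-x_b)$ gives (b).

For (c), the maximand in (1) is concave and vanishes at $v=0$. For a large constant $L$ and $x\ne x_b$ near $x_b$, it is negative on the sphere $|v|=L|x-x_b|$. The supremum is therefore attained inside this sphere, where the remainder in (2) is $o(|x-x_b|^2)$. ∎

**Lemma 3.** *For almost every $b$, either $F_b(\varepsilon)=o(\varepsilon^{d/2})$ or $b$ is active. Under Assumption 2, "active" can be replaced by "regular."*

*Proof.* We may assume that (2) holds. By Lemma 2(a,b), for every $\delta>0$,
$$\limsup_{\varepsilon\to0}\varepsilon^{-d/2}F_b(\varepsilon)\le C\det(H_b+\delta I)^{1/2},$$
with $C$ free of $\delta$. This settles the case of singular $H_b$.

Next I show that, for any null set $N$, the slopes with $H_b$ nonsingular and $x_b\in N$ form a null set. Each slope with nonsingular $H_b$ belongs, for some integer $j$, to the set $E_j$ on which (2) holds and
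$$\varphi(b+v)\le\varphi(b)-x_b'v-|v|^2/j\quad\text{for }|v|\le1/j .$$
If $b,p\in E_j$ and $|b-p|\le1/j$, adding their two inequalities gives $|b-p|\le(j/2)|x_b-x_p|$. So on each piece of $E_j$ of diameter at most $1/j$, the map $b\mapsto x_b$ has a Lipschitz inverse. Lipschitz maps preserve null sets, which proves the claim.

We may therefore assume that $x_b$ is a Lebesgue point of $f$, $f\sigma^2$, $fI(\mu=\Gamma)$ and $fI(\mu-\Gamma\le1/j)$ for every $j$. We may also assume that $f(x_b)>0$ implies $\mu(x_b)\ge\Gamma(x_b)$ and, under Assumption 2, the existence of $p_{x_b}$.

Suppose that $f(x_b)=0$ or $\mu(x_b)>\Gamma(x_b)$. Then $fI(\mu-\Gamma\le1/j)$ vanishes at $x_b$ for some $j$. For $\varepsilon\le1/j$, the event $m_b(X)\le\varepsilon$ implies both $|X-x_b|\le C\sqrt\varepsilon$ and $(\mu-\Gamma)(X)\le1/j$. Hence $F_b(\varepsilon)=o(\varepsilon^{d/2})$.

In the remaining case, $f(x_b)>0$ and $\mu(x_b)=\Gamma(x_b)$. Let $U_r$ be the ball of radius $r$ about $x_b$. The part of $U_r$ where $\mu\ne\Gamma$ has probability $o(r^d)$. On the rest, $m_b=g_b+o(r^2)$ by Lemma 2(c). Since $m_b(X)$ is bounded, $b$ is active.

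Under Assumption 2, consider the polynomial $\rho(x)=p_{x_b}(x)-\varphi(b)-b'x-g_b(x)$. The preceding paragraph gives $\int_{U_r}|\rho|fI(\mu=\Gamma)=o(r^{d+2})$. By the Lebesgue point property,
$$f(x_b)\int_{U_r}|\rho|\le o(r^{d+2})+o(r^d)\sup_{U_r}|\rho| .$$
For polynomials of degree at most two, $\sup_{U_r}|\rho|\le Cr^{-d}\int_{U_r}|\rho|$. Thus $\sup_{U_r}|\rho|=o(r^2)$, so $\rho=0$. This gives (3). ∎

*Proof of Theorem 1.* Part (i) follows from Lemmas 1 and 3. I prove (ii) and (iii) together with the first limit in Theorem 4. Let $\theta_n=\theta_b+h_n^2(t_1,t_2)$, with $t_1=0$ and $t_2=0$ in (ii) and (iii).

Let $K_M=x_b+h_n(-M,M)^d$. Let $T^{\rm in}$ and $T^{\rm out}$ be the versions of $T_n(\theta_n)$ in which each box is intersected with $K_M$ and with its complement. Then
$$T^{\rm in}\le T_n(\theta_n)\le T^{\rm in}+T^{\rm out}.$$

For large $M$, Lemma 2(a) shows that the conditional mean of $Y(\theta_n)$ is at least $c|x-x_b|^2$ outside $K_M$. Lemma 1 thus applies with $F(\varepsilon)\le C\varepsilon^{d/2}I(\varepsilon\ge cM^2h_n^2)$. Taking $u$ proportional to $\delta h_n^{-2}$ gives
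$$\limsup_nP(\tau_nT^{\rm out}>\delta)\le C\delta^{-(d+4)}\sum_{j:\,2^j\ge c\delta M^2}2^{jd}e^{-c2^{j/2}} . \tag{8}$$
For each $\delta>0$, this tends to zero as $M\to\infty$.

For boxes $B\subset(-M,M)^d$, put $B_n=x_b+h_nB$. Then
$$-\tau_nE_nY(\theta_n)I_{B_n}=-\sqrt n\,E_n\big[h_n^{-d/2}\xi I_{B_n}\big]-\tau_nE_nm_bI_{B_n}+h_n^{-d}E_n(t_1+t_2'X)I_{B_n}.$$
The first term converges weakly in the supremum norm to $\sqrt{\omega_b}\,\mathbb W(B)$, by Theorem 2.11.22 of van der Vaart and Wellner (1996). Its conditions hold for the following reasons.

- The classes are VC subgraph classes of fixed index.
- The envelopes have bounded second moments, and they satisfy the Lindeberg condition because $nh_n^d\to\infty$.
- The variance of an increment is at most $C|B\triangle B'|$.
- The covariances converge to $\omega_b|B\cap B'|$, because $x_b$ is a Lebesgue point of $f\sigma^2$.

Uniformly in $B$, we also have
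$$\tau_nE_ng_bI_{B_n}\stackrel p\to\int_B\tfrac12x'G_bx\,dx,\qquad h_n^{-d}E_n(t_1+t_2'X)I_{B_n}\stackrel p\to f(x_b)(t_1+t_2'x_b)|B| .$$
Indeed, the means converge by the Lebesgue point property. The deviations from the means are $O_p((nh_n^d)^{-1/2})$ by the maximal inequality for VC classes (ibid., Theorem 2.14.1).

If $b$ is active, then $m_b\ge g_b-o(h_n^2)$ on $K_M$ by Lemma 2(c). Up to $o_p(1)$, $\tau_nT^{\rm in}$ is then bounded by a variable that converges in distribution to the version of $Z_b$ restricted to $(-M,M)^d$. With (8), this gives (ii).

If $b$ is regular, then $\tau_nE_n|m_b-g_b|I_{K_M}\to0$ in mean by (3). So $\tau_nT^{\rm in}$ converges in distribution to the restricted version of the limit in Theorem 4. These restricted suprema increase to the full supremum as $M\to\infty$. With (8), this gives (iii) and the first limit in Theorem 4. ∎

### Finite Sample Bounds

**Lemma 4.** *(a) For every $\lambda>0$,*
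$$\int\big(Ee^{-\lambda m_b(X)}\big)^2db\le(2\pi/\lambda)^d\int f^2 .$$
*(b) Let $0<s\le d$, and let $\nu$ be a Borel measure that gives mass at most $r^s$ to every ball of radius $r$. Then $\int(Ee^{-\lambda m_b(X)})^2d\nu(b)\le C\lambda^{-s}$, with $C$ free of $\lambda$.*

*Proof.* For (a), take a compactly supported $g$ with $\int g^2=1$, and define
$$\Psi(\zeta)=\zeta^{d/2}\int g(b)\,Ee^{-\zeta m_b(X)}\,db .$$
This function is analytic for $\operatorname{Re}\zeta>0$ and continuous up to the imaginary axis. Since $m_b(X)\ge0$, it satisfies $|\Psi(\zeta)|\le C|\zeta|^{d/2}$ there.

For real $t\neq 0$, $|Ee^{-itm_b(X)}|=|\hat u_t(tb)|$, where $u_t=fe^{-it\mu}$ and $\hat u(y)=\int u(x)e^{iy'x}dx$. Plancherel's theorem gives
$$\int|\hat u_t(tb)|^2db=(2\pi/|t|)^d\int f^2 ,$$
so $|\Psi(it)|^2\le(2\pi)^d\int f^2$. By the Phragmén-Lindelöf principle, an analytic function of polynomial growth on a half plane obeys any bound that it obeys on the boundary line. Set $\zeta=\lambda$ and take the supremum over $g$.

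For (b), let $\psi$ be a Schwartz function equal to one on the support of $f$. Since $u_t=u_t\psi$, the Cauchy-Schwarz inequality gives
$$|\hat u_t(tb)|^2\le C\int|\hat u_t(y)|^2\,|\hat\psi(tb-y)|\,dy .$$
Summing over dyadic annuli about $y/t$ gives
$$\int|\hat\psi(tb-y)|\,d\nu(b)\le C\sum_{j\ge0}2^{-j(d+1)}(2^j/|t|)^s\le C|t|^{-s}.$$
Hence $\int|\hat u_t(tb)|^2d\nu(b)\le C|t|^{-s}$. Now repeat the proof of (a) with $\nu$ in place of Lebesgue measure and $\zeta^{s/2}$ in place of $\zeta^{d/2}$. ∎

*Proof of Theorem 2.* Since $F_b(\varepsilon)\le e\,Ee^{-m_b(X)/\varepsilon}$, Lemma 4(a) gives
$$\int F_b(\varepsilon)^2db\le e^2(2\pi\varepsilon)^d\int f^2 .$$
Apply (5) to $Y_i(\theta_b)/\bar\sigma$ and integrate over $b$. For $u\ge\bar\sigma$,
$$\int P(nT_n(\theta_b)>u)\,db\le C\sum_{j\ge0}e^{-c2^{j/2}}\,\frac{n^2\bar\sigma^4}{u^4}\Big(\frac{2^j\bar\sigma^2}{u}\Big)^d\int f^2 .$$
The sum converges. Set $u=zn^{2/(d+4)}$. ∎

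*Proof of Corollary 1.* Let $E$ be the Borel set on which $2^{js/2}F_b(2^{-j})\not\to0$. Outside $E$, Lemma 1 gives convergence to zero.

Suppose that $E$ has dimension greater than $s$. Frostman's lemma (Mattila, 1995, Theorem 8.8) then gives $s'\in(s,d]$ and a nonzero measure $\nu$ on $E$ with mass at most $r^{s'}$ on balls of radius $r$. By Lemma 4(b),
$$\sum_j\int2^{js}F_b(2^{-j})^2d\nu\le C\sum_j2^{j(s-s')}<\infty .$$
This forces $\nu(E)=0$, a contradiction. ∎

### Inference

Call a box *$k$-large* if $P(B)\ge2^{-kd}/k^2$. Let $A_k$ be the set of slopes $p$ for which some $k$-large box has
$$E(m_p(X)|X\in B)<k^24^{-k}.$$
Recall that $k=k_n$ satisfies $h_n/2<2^{-k}\le h_n$. Put $e_n=h_n^2\log^3n$. Then $e_n=o(r^2)$ uniformly over $r\in\mathcal R_k$.

Let $\mathcal E_n$ be the event that
$$|(E_n-E)UI_B|\le C\Big\{\sqrt{P(B)\log n/n}+\log n/n\Big\} \tag{9}$$
for all boxes $B$ and all products $U$ of two entries of $(1,W,X')$. For large $C$, $P(\mathcal E_n)\to1$. To see this, bracket each box between two boxes on a grid of mesh $1/n$, whose difference has probability $O(1/n)$. Then apply Bernstein's inequality and a union bound over the polynomially many grid boxes and differences.

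**Lemma 5.** *On $\mathcal E_n$, for large $n$ and uniformly over $p$ in a bounded set, the following hold.*

*(a) $\hat\varphi(p)\ge\varphi(p)-e_n$.*

*(b) $\hat\varphi(p)\le\varphi(p)+E(m_p(X)|X\in B)+e_n$ for every $k$-large box $B$. In particular, $\hat\varphi(p)\le\varphi(p)+2e_n$ if $p\in A_k$.*

*(c) If $p\notin A_k$, then $\tau_nT_n(\theta_p)\le C/\sqrt{\log n}$.*

*Proof.* For bounded $\theta$, (9) also holds with $U=Y(\theta)$, with a larger constant. I use the elementary bound $C\sqrt{y\log n/n}-\epsilon y\le C^2\log n/(n\epsilon)$ for $y,\epsilon>0$.

(a) At $\theta=(\varphi(p)-e_n,p)$ we have $EY(\theta)I_B\ge e_nP(B)$. So $T_n(\theta)\le C\log n/(ne_n)\le\tau_n^{-1}$.

(b) Let $a$ be the right side and $\theta=(a,p)$. Then $-EY(\theta)I_B=e_nP(B)\ge c\,\tau_n^{-1}\log n$. Since $nP(B)\ge ch_n^{-4}/\log^2n$, the error in (9) is $o(e_nP(B))$. Thus $\tau_nT_n(\theta)>1$.

(c) For a box that is not $k$-large, (9) and $m_p\ge0$ give $-E_nY(\theta_p)I_B\le C\tau_n^{-1}/\sqrt{\log n}$. For a $k$-large box, $EY(\theta_p)I_B\ge c\,h_n^2(\log n)^2P(B)$. So $-E_nY(\theta_p)I_B\le C\tau_n^{-1}/\log n$. ∎

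**Lemma 6.** *For almost every $b$, the following holds for each $\delta>0$ and all sufficiently large $k$. If $b\in A_k$, there is an $r\in\mathcal R_k$ such that every point within distance $r$ of $b$ is within distance $\delta r$ of $A_k$.*

*Proof.* Fix a rational $\delta\in(0,1)$. Let $N_k$ be the set of $b\in A_k$ for which there is no such $r$. Consider a dyadic cube $J$ of side $8r$, where $r\in\mathcal R_k$.

I claim that $J$ contains an open ball of radius $\delta r$ that misses $N_k$. This is clear if the concentric cube of side $4r$ misses $N_k$. Otherwise, take $b\in N_k$ in that smaller cube. Some point within distance $r$ of $b$ is the center of a ball of radius $\delta r$ that misses $A_k\supset N_k$, and this ball lies in $J$.

It follows that, for an integer $l$ depending only on $\delta$ and $d$, one of the $2^{ld}$ dyadic subcubes of $J$ that lie $l$ generations below it misses $N_k$. Apply this at every $l$th scale in $\mathcal R_k$. For large $k$, the outer measure of $N_k$ in any unit dyadic cube is then at most
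$$(1-2^{-ld})^{k/(4l)-2}.$$
This is summable in $k$, so the Borel-Cantelli lemma applies. Finally, take the union of the null sets over rational $\delta$. ∎

*Proof of Theorem 3.* For large $n$, $\hat c_n\ge\eta$. At interior points $\tau_nT_n\stackrel p\to0$ by Lemma 1, so $\pi_n\to0$.

Outside $\Theta_0$, some box has a negative moment, so $T_n$ stays away from zero with probability tending to one. It remains to see that $\hat c_n=o_p(\tau_n)$. This is clear for the second line of its definition. In the first line, a positive definite $\hat H$ has trace at most $d\log n$. Also $\hat\omega\le C\hat f$, and $\hat f=O_p(1)$ by (9). So (4) gives $\hat c_n=O_p(\log n)$, and $\pi_n\to1$.

*Almost every boundary point.* Take $b$ outside the null sets of Theorem 1(i) and Lemma 6. If $\tau_nT_n(\theta_b)\stackrel p\to0$, there is nothing to prove, so let $b$ be active. Along the sample sizes with $b\notin A_k$, Lemma 5(c) gives $\pi_n(\theta_b)\to0$.

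Consider the sample sizes with $b\in A_k$, and work on $\mathcal E_n$. By Lemma 5, $\hat\varphi(b)\le\varphi(b)+2e_n$, and $\hat\varphi\ge\varphi-e_n$ near $b$. With (2), this gives
$$\hat Q_{ij}\le v_{ij}'H_bv_{ij}+o(1). \tag{10}$$

For the reverse inequality, fix $\delta\in(0,1)$ and take $r$ from Lemma 6. For $p=b\pm rv_{ij}$, choose $p_1\in A_k$ with $|p_1-p|\le\delta r$, and put $p_2=2p_1-p$. Concavity of $\hat\varphi$, Lemma 5 and (2) give
$$\hat\varphi(p)\le2\hat\varphi(p_1)-\hat\varphi(p_2)\le2\varphi(p_1)-\varphi(p_2)+5e_n\le\varphi(p)+C\delta^2r^2+o(r^2). \tag{11}$$
Since $\hat\varphi(b)\ge\varphi(b)-e_n$, we get $\hat Q_{ij}\ge v_{ij}'H_bv_{ij}-C\delta^2-o(1)$. As $\delta$ is arbitrary, $\hat H\to H_b$.

The definition of $\hat x$ gives $\hat\varphi(b+v)\le\hat\varphi(b)-\hat x'v$. By Lemma 5 and (2),
$$(\hat x-x_b)'v\le3e_n+C|v|^2\quad\text{for }|v|\le1 . \tag{12}$$
Taking $|v|=\sqrt{e_n}$ shows that $|\hat x-x_b|=o(h_n^{1/2})$. Thus $K$ lies in a ball about $x_b$ of comparable volume. Now use (9), the identity $E(Y(\theta_b)^2|X)=\sigma^2+m_b^2$, and the definition of an active point. They give $\hat f\to f(x_b)$ and $\hat\omega\to\omega_b$.

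Hence $\hat c_n\stackrel p\to\eta\vee q_b$ along these sample sizes. By Theorem 1(ii), the upper limit of the rejection probability is at most $P(Z_b\ge\eta\vee q_b)$. This is at most $\alpha$, because $Z_b$ has no atoms if $\omega_b>0$ and is zero otherwise. This proves (i).

*Regular points.* By (3), the cube of side $2^{-k}$ about $x_b$ shows that $b\in A_k$ for all large $k$. So (10) and (12) hold, and only (11) needs a new proof.

Take any $r\in\mathcal R_k$. Let $p=b+v$ with $v=\pm rv_{ij}$, and put $y=x_b+H_bv$. By (2),
$$m_p(x)=\tfrac12(x-y)'H_b^{-1}(x-y)+\{m_b(x)-g_b(x)\}+o(r^2).$$
The cube $B$ of side $\delta r$ about $y$ has probability $f(x_b)(\delta r)^d(1+o(1))$, so it is $k$-large. By (3), $E(m_p(X)|X\in B)\le C\delta^2r^2+o(r^2)$. Lemma 5(b) now gives the final bound in (11). Therefore $\hat c_n\stackrel p\to\eta\vee q_b$, and exactness follows from Theorem 1(iii). This proves (ii).

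*Smooth conditional means.* Under the conditions of (iii), $m_b$ is nonnegative on $U$ and has a zero $x_0$ there. If this zero is unique and the second derivative matrix $V$ at $x_0$ is nonsingular, then $b$ is regular and (ii) gives the claim.

Otherwise, I show that $\max_i\hat Q_{ii}>\log n$ on $\mathcal E_n$ for large $n$. This suffices, because $\sqrt nT_n(\theta_b)=O_p(1)$ by the maximal inequality for VC classes.

For $x$ in a compact subset of $U$, the cube $B_x$ of side $h_n$ about $x$ is $k$-large. Lemma 5(b) gives
$$\hat\varphi(b+v)\le\varphi(b)+E(m_b(X)|X\in B_x)-v'x+C|v|h_n+e_n .$$
Use this at $x$ with $v$, and at $x_0$ with $-v$. Here $v$ is $r=\max\mathcal R_k$ times the signed coordinate vector best aligned with $x-x_0$. With Lemma 5(a), we obtain
$$\max_i\hat Q_{ii}\ge c\,|x-x_0|/r-E(m_b(X)|X\in B_x)/r^2-o(1).$$

If there is a second zero, take it as $x$. The bound is then of order $1/r$.

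If $Vw=0$ for a unit vector $w$, let $\gamma\in(0,1]$ be the Hölder exponent and take $x=x_0+r^{2/(2+\gamma)}w$. Taylor's theorem gives $m_b\le Cr^2$ on $B_x$, so the bound is at least $cr^{-\gamma/(2+\gamma)}-C$.

In both cases the bound grows as a power of $n$. ∎

### Local Alternatives

*Proof of Theorem 4.* The first limit was proved with Theorem 1. For the second, note that $\hat\varphi$ is Lipschitz with a nonrandom constant. Moving $b$ by $O(h_n^2)$ therefore changes $\hat Q_{ij}$ by $O(h_n)$ and adds only $O(h_n^2)$ to the right side of (12). Also $Y_i(\theta_n)^2-Y_i(\theta_b)^2=O(h_n^2)$ uniformly in $i$. So $\hat H$, $\hat f$ and $\hat\omega$ have the same limits as in Theorem 3(ii). ∎

### Limits of the Results

*Proof of Theorem 5(i).* I construct smooth functions $\mu_j$ with values in $[0,1/2]$. Each is positive away from the origin and equals $\lambda_j|x|^2$ near it. Start with $\mu_1=|x|^2/(2d)$ and $n_0=1$. Fix a smooth $\psi$ with values in $[0,1]$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$.

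Given $\mu_j$, let $c_j$ be the probability limit of $\hat c_n$ under it. Choose an integer $M$ with $\Phi(c_j+2)^{M^d}<1/j$, where $\Phi$ is the standard normal distribution function. Choose $\rho\in(0,1/2]$ with $\rho\lambda_jdM^2\le1$. Define
$$\mu_{j,n}(x)=\mu_j(x)\big\{1-(1-\rho)\,\psi(x/(Mh_n))\big\}.$$

The chi-squared divergence between single observations under $\mu_{j,n}$ and $\mu_j$ is $O(h_n^{d+4})=O(1/n)$. The divergence between the samples is thus bounded, and $\hat c_n\stackrel p\to c_j$ under $\mu_{j,n}$ as well.

Divide $[-Mh_n,Mh_n]^d$ into $M^d$ equal cubes, each of probability $h_n^d$. Under $\mu_{j,n}$, the variables $-\tau_nE_nWI_B$ for these cubes have means at least $-1$. After centering, they converge to independent standard normals. So the rejection probability exceeds $1-1/j$ for large $n$.

Choose such an $n=n_j>n_{j-1}$, large enough that $\sup|\mu_{j,n}-\mu_j|\le2^{-j}/n_{j-1}$ and that the modification takes place where $\mu_j=\lambda_j|x|^2$. Set $\mu_{j+1}=\mu_{j,n_j}$. Then $\lambda_{j+1}\le\lambda_j/2$ and $\|\mu_{j+1}-\mu_j\|_{C^2}\le C\lambda_j$. So $\mu_j$ converges in $C^2$ to some $\mu\ge0$ with $\mu(0)=0$.

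Since $\sup|\mu-\mu_{j+1}|\le2^{-j}/n_j$, samples of size $n_j$ under $\mu$ and $\mu_{j+1}$ are within $2^{-j}$ in total variation. The rejection probability under $\mu$ at $n_j$ is therefore at least $1-1/j-2^{-j}$. ∎

*Proof of Theorem 5(ii).* Let $X_i$ be uniform on $(0,1)$ and $W_i\in\{-1,1\}$, with
$$\mu(x)=x^2/4+I(x\in S)/4,\qquad S=\bigcup_jS_j .$$
To form $S_j$, divide $(0,1)$ into $N_j$ equal intervals and keep the first fraction $\delta_j$ of each.

Start with $\delta_1=\varepsilon/2$. Given $\delta_j$, choose $n_j>n_{j-1}$ as follows. Write $h=h_{n_j}$, $n_j'=\lceil n_j^\chi\rceil$ and $k=k_{n_j'}$, and set $N_j=\lceil(h\,h_{n_j'})^{-1/2}\rceil$. Take $n_j$ so large that
$$2^{-k}/k^2\ge1/N_j,\qquad k^24^{-k}\le\delta_j/8,\qquad jh\sum_{i\le j}N_i\le2^{-j}.$$
This is possible because $h/h_{n_j'}$ tends to zero at a polynomial rate. Then set $\delta_{j+1}=\min\{\delta_j/2,h^4\}$. The set $S$ has measure at most $\varepsilon$.

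Let $x=2b$ be a density point of $(0,1)\setminus S$. Then $\varphi(b)=-b^2$ and $m_b(y)=(y-x)^2/4+I(y\in S)/4$.

Every $k$-large interval has at least a fraction $\delta_j/2$ of its probability in $S_j$. Hence $b\notin A_k$, and Lemma 5(c) gives $\tau_{n_j'}T_{n_j'}(\theta_b)\stackrel p\to0$. By Markov's inequality, the subsampling critical value tends to zero in probability along $n_j$.

By the Borel-Cantelli lemma, for almost every such $x$ and all large $j$, the interval $(x-jh,x+jh)$ misses $S_1,\dots,S_j$. The remaining sets have total measure at most $2h^4$. So (3), with $g_b(y)=(y-x)^2/4$, and the Lebesgue point conditions hold at the radii $Mh_{n_j}$ for each fixed $M$. Also $m_b\ge g_b$ everywhere. The proof of Theorem 1(iii) uses nothing more, so
$$\tau_{n_j}T_{n_j}(\theta_b)\stackrel d\to Z(1-x^4/16,\ 1/2).$$
This limit is almost surely positive, so the rejection probability tends to one along $n_j$. ∎

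### Other Models

*Proof of Theorem 6.* Let $\varphi(b)=\operatorname{ess\,inf}A(X,b)$. For large $C$, the function $\varphi(b)-C|b|^2$ is concave. So $\varphi$ has a second order expansion at almost every $b$. At such a point, almost surely and for all small $v$,
$$A(X,b)+v'\nabla_bA(X,b)+C|v|^2\ge A(X,b+v)\ge\varphi(b+v)\ge\varphi(b)+v'\nabla\varphi(b)-C|v|^2 .$$
Take $v$ to be a small fixed multiple of the bounded vector $\nabla\varphi(b)-\nabla_bA(X,b)$. This gives
$$A(X,b)-\varphi(b)\ge c\,|\nabla_bA(X,b)-\nabla\varphi(b)|^2 .$$
The bounded density then implies $P(\bar m(\theta_b,X)\le\varepsilon)=O(\varepsilon^{\ell/2})$, and Lemma 1 applies. ∎

## References

Andrews, D. W. K., and X. Shi (2013). Inference based on conditional moment inequalities. *Econometrica* 81.

Armstrong, T. B. (2014). Weighted KS statistics for inference on conditional moment inequalities. *Journal of Econometrics* 181.

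Armstrong, T. B. (2015). Asymptotically exact inference in conditional moment inequality models. *Journal of Econometrics* 186. arXiv:1112.1024.

Armstrong, T. B., and H. P. Chan (2016). Multiscale adaptive inference on conditional moment inequalities. *Journal of Econometrics* 194.

Armstrong, T. B., M. Kolesár, and M. Plagborg-Møller (2022). Robust empirical Bayes confidence intervals. *Econometrica* 90.

Calderón, A. P., and A. Zygmund (1961). Local properties of solutions of elliptic partial differential equations. *Studia Mathematica* 20.

Carlier, G., P. Pegon, and L. Tamanini (2023). Convergence rate of general entropic optimal transport costs. *Calculus of Variations and Partial Differential Equations* 62.

Chernozhukov, V., S. Lee, and A. M. Rosen (2013). Intersection bounds: estimation and inference. *Econometrica* 81.

Chetverikov, D. (2018). Adaptive tests of conditional moment inequalities. *Econometric Theory* 34.

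Chizat, L., P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré (2020). Faster Wasserstein distance estimation with the Sinkhorn divergence. arXiv:2006.08172.

Cho, J., and T. M. Russell (2024). Simple inference on functionals of set-identified parameters defined by linear moments. *Journal of Business & Economic Statistics* 42.

Evans, L. C., and R. F. Gariepy (1992). *Measure Theory and Fine Properties of Functions.* CRC Press.

Liu, Y., F. Molinari, and A. Velez (2026). Identification and inference for algorithmic frontiers with selective labels. arXiv:2606.14977.

Massart, P., and É. Nédélec (2006). Risk bounds for statistical learning. *Annals of Statistics* 34.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

Spingarn, J. E., and R. T. Rockafellar (1979). The generic nature of optimality conditions in nonlinear programming. *Mathematics of Operations Research* 4.

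Stein, E. M. (1956). Interpolation of linear operators. *Transactions of the American Mathematical Society* 83.

Strichartz, R. S. (1990). Fourier asymptotics of fractal measures. *Journal of Functional Analysis* 89.

Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Annals of Statistics* 32.

van der Vaart, A. W., and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *Journal of the Royal Statistical Society, Series B* 45.
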